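\documentclass[reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[A short proof for estimated counterfactual mappings]{A short proof of the Gaussian limit for estimated counterfactual mappings with endogenous treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{fvx}: in a triangular model with a binary treatment and a binary instrument, the estimated counterfactual mapping is uniformly consistent and has a Gaussian limit on its entire support. The proof rests on one finite--sample inequality, read off the one--sided slopes of the sample objective. A first use of the inequality gives consistency and the rate, and a second gives the limit. The only empirical process result required is Donsker's theorem for an ordinary empirical distribution function. The argument covers every local minimizer, including those at the endpoints of the support. We also obtain a short proof of the convergence rate of the estimated density of individual treatment effects.

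\medskip\noindent
\textbf{Keywords:} Counterfactual mapping, individual treatment effects, triangular models, two--sample empirical process, Donsker's theorem
\end{abstract}

\maketitle

\section{Introduction}

In a nonseparable triangular model, two individuals with the same covariates may respond differently to the same treatment. See e.g.\ \citet{chesher}. When the outcome is monotone in a scalar disturbance, \citet{vx} show that a binary instrument identifies each individual treatment effect (ITE) through a \textit{counterfactual mapping}, which sends one potential outcome to the other. \citet{fvx}, hereafter FVX, estimate this mapping by a one--dimensional minimization. Their main result, Theorem~2, states that the estimator is uniformly consistent and that its normalized error converges to a Gaussian process.\footnote{Our numbering of, and comments on, the results of FVX refer to the October 2016 preprint.}

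The proof in FVX has five stages. It obtains consistency from uniform convergence of the objective, using arguments from the quantile regression literature. It derives an approximate first--order condition, with a remainder controlled as in \citet{kb}. It then expands the random denominators, applies stochastic equicontinuity to a two--parameter class of functions, and computes the covariance of the resulting influence function. The usual shortcuts for convex minimization are unavailable, because the sample objective is a difference of convex functions.

In this paper, we replace these stages by one inequality. We measure every observation on the scale of a single potential outcome. The slope of the sample objective is then exactly the sum of three terms: an increasing deterministic function, a two--sample empirical process, and an increment of another empirical process. The signs of the one--sided slopes at a minimizer force the first two terms to cancel, up to a modulus of continuity. This holds however far the minimizer is from the truth, so no preliminary consistency argument is needed. We use only signs, so there is no approximate first--order condition to justify. The leading term is the classical two--sample process, so there are no denominators to expand and its covariance is known. What remains of stochastic equicontinuity is supplied by Donsker's theorem on the real line.

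Several ingredients come from earlier work. Bounding the error of an inverse by the oscillation of the process being inverted is the classical approach to sample quantiles \citep{bahadur,vervaat,dossgill}. We adapt it to a slope that is not monotone and a minimizer that may lie on the boundary. Our two--sample process is the sample version of the quantile invariance condition of \citet{ch}, and it is asymptotically equivalent to the leading term found by FVX. The closest later work is \citet{mmy23,mmy25}. The first of these papers gives a Bahadur--type representation of the FVX estimator and the optimal rate for the ITE density estimator. The second uses that representation, written in terms of the latent disturbances, for inference on the ITE distribution.\footnote{For Lemma 2 of \citet{mmy23} we rely on the account in \citet{mmy25}. We have not compared our argument with its proof.} Relatedly, \citet{wuthrich} proves functional limit theorems for plug--in estimators of instrumental variable quantile models, and \citet{cfm} treat general approximate Z--estimator processes by Hadamard differentiability. None of these results is used below, nor is any result of FVX.

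Section 2 describes the model and the estimator and states the inequality. Section 3 gives the limit theorem and its consequence for the ITE density. The Appendix contains the proofs.

\section{Model, Identification and Estimation}

\subsection{The triangular model}
The outcome $Y\in\mathbb R$ and the treatment $D\in\{0,1\}$ are generated by
\[
Y=h(D,X,\epsilon),\qquad D=\ind\{\nu\le m(X,Z)\},
\]
where $X$ is a vector of covariates, $Z\in\{0,1\}$ is an instrument, and $\epsilon$ and $\nu$ are unobserved scalars. The ITE is $\Delta=h(1,X,\epsilon)-h(0,X,\epsilon)$. We write $d'=1-d$ and $p(x,z)=\Pr(D=1|X=x,Z=z)$, and $\mathscr S$ denotes a support.

Given $X=x$, the compliers are the individuals with $m(x,0)<\nu\le m(x,1)$. Let $C_{dx}$ be the distribution function of $h(d,x,\epsilon)$ among them. The following hypotheses, all of which FVX impose, are maintained for every $d$ and $x$.

\medskip\noindent
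\textbf{Conditions}: (i) $h(d,x,\cdot)$ is continuous and strictly increasing. (ii) $Z\bot(\epsilon,\nu)|X$, both values of $Z$ have positive probability given $X=x$, and they are labeled so that $p(x,0)<p(x,1)$. (iii) Given $X=x$, $\epsilon$ has no atoms. (iv) The support of $C_{dx}$ is $\mathscr S_{h(d,x,\epsilon)|X=x}$.

\medskip\noindent
\textbf{Assumption 1}: $X$ takes finitely many values, and $\mathscr S_{Y|D=d,X=x}$ is a known compact interval $I_{dx}$.

\subsection{Identification}
Compliers with $Z=d$ choose $D=d$. Hence $I_{dx}$ contains the support of $C_{dx}$. It is also contained in $\mathscr S_{h(d,x,\epsilon)|X=x}$, so the three sets coincide by (iv). The counterfactual mapping
\[
\phi_{d'x}(y)=h\big(d',x,h^{-1}(d,x,y)\big),
\]
extended to the endpoints by continuity if necessary, is therefore an increasing bijection from $I_{dx}$ onto $I_{d'x}$.

From now on we fix $(d,x)$ and write
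\[
V=h(d',x,\epsilon),\qquad [a,b]=I_{d'x},\qquad G=[p(x,1)-p(x,0)]\,C_{d'x}.
\]
By (i), (iii) and (iv), $G$ is continuous and strictly increasing on $[a,b]$. On the event $X=x$,
\begin{equation}\label{scale}
V=Y\ \text{ if } D=d',\qquad\quad V=\phi_{d'x}(Y)\ \text{ if } D=d.
\end{equation}
Switching the instrument from $d$ to $d'$ moves the compliers into treatment $d'$ and moves nobody else. Thus (ii) gives the identity of \citet{ir}:
\begin{equation}\label{complier}
G=H_{d'}-H_d,\qquad\text{where } H_z(u)=\Pr(V\le u,\,D=d'\,|\,X=x,Z=z).
\end{equation}
This identifies $C_{d'x}$, and $C_{dx}$ by symmetry. It therefore identifies $\phi_{d'x}=C_{d'x}^{-1}\circ C_{dx}$, as in \citet{vx}.

\subsection{Estimation}
Consider an i.i.d.\ sample of size $n$ from the model. Let $n_{xz}$ count the observations with $(X_i,Z_i)=(x,z)$, and let $n_x=n_{x0}+n_{x1}$. We work on the event that both counts are positive, whose probability tends to one. The weights
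\[
w_i=\frac{\ind(X_i=x,Z_i=d')}{n_{xd'}}-\frac{\ind(X_i=x,Z_i=d)}{n_{xd}}
\]
sum to zero. For $y\in I_{dx}$, the FVX estimator $\hat\phi_{d'x}(y)$ minimizes
\[
\hat Q(u;y)=\sum_{i=1}^n w_i\Big\{|Y_i-u|\,\ind(D_i=d')-u\,\mathrm{sign}(Y_i-y)\,\ind(D_i=d)\Big\}
\]
over $u\in[a,b]$, where $\mathrm{sign}(v)=2\cdot\ind(v>0)-1$.\footnote{This is the sample analog of the population objective in FVX, and the function used in their proof. The display defining it in their Section 2.3 has the two instrument values interchanged.} The objective is continuous and piecewise linear in $u$, so a minimizer exists. We allow $\hat\phi_{d'x}(y)$ to be any \textit{local} minimizer on $[a,b]$, chosen arbitrarily for each $y$.

Let $V_i=h(d',x,\epsilon_i)$ and $\hat G(u)=\sum_i w_i\ind(V_i\le u,D_i=d')$. The analysis involves two processes on $[a,b]$,
\[
B_n(u)=\sqrt{n_x}\,\sum_{i=1}^n w_i\ind(V_i\le u),\qquad E_n(u)=\sqrt{n_x}\,\big[\hat G(u)-G(u)\big],
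\]
and their modulus of continuity
\[
\omega_n(r)=\sup_{u,v\in[a,b],\ |u-v|<r}\max\big\{|B_n(u)-B_n(v)|,\ |E_n(u)-E_n(v)|\big\},\qquad 0<r\le\infty .
\]
The process $B_n$ compares the empirical distributions of $V$ in the two instrument groups. Almost surely, both equal zero at $a$ and one at $b$, so that $B_n(a)=B_n(b)=0$.

\begin{lemma}\label{lem}
Suppose Conditions (i)--(iv) and Assumption 1 hold. Almost surely, for every $y\in I_{dx}$, the points $s=\phi_{d'x}(y)$ and $t=\hat\phi_{d'x}(y)$ satisfy
\[
\Big|\sqrt{n_x}\,\big[G(t)-G(s)\big]+B_n(s)\Big|\le\omega_n(r)\qquad\text{for all } r>|t-s|.
\]
\end{lemma}

\noindent
We apply Lemma \ref{lem} twice. The choice $r=\infty$ is always allowed and shows that $t$ is uniformly close to $s$. A small $r$ is then allowed, which makes the right--hand side negligible.

\section{Asymptotic Properties}

Let $R_{dx}(y)=\Pr(h(d,x,\epsilon)\le y|X=x)$, and let $\mathbb W$ be the zero--mean Gaussian process on $I_{dx}$ with continuous paths and covariance kernel
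\[
\Sigma_{d'x}(y,y')=\frac{R_{dx}(\min\{y,y'\})-R_{dx}(y)R_{dx}(y')}{\Pr(Z=0|X=x)\,\Pr(Z=1|X=x)}.
\]
When $C_{d'x}$ has a density $c_{d'x}$, put $c^*_{d'x}=[p(x,1)-p(x,0)]\,c_{d'x}$. The arrow $\rightsquigarrow$ denotes convergence in distribution in the space of bounded functions with the supremum norm $\|\cdot\|$. Probabilities are outer probabilities where necessary.

\begin{theorem}\label{main}
Suppose Conditions (i)--(iv) and Assumption 1 hold. Then, for every $d$ and $x$:
\begin{enumerate}
\item[(a)] $\sup_{y\in I_{dx}}|\hat\phi_{d'x}(y)-\phi_{d'x}(y)|=o_p(1)$. The supremum is $O_p(n^{-1/2})$ if $C_{d'x}$ has a density bounded away from zero on $I_{d'x}$.
\smallskip
\item[(b)] $\sqrt{n_x}\,\big[G(\hat\phi_{d'x}(\cdot))-G(\phi_{d'x}(\cdot))\big]\rightsquigarrow\mathbb W$ on $I_{dx}$.
\smallskip
\item[(c)] If $C_{d'x}$ has a continuous and positive density on $I_{d'x}$, then
\[
c^*_{d'x}(\phi_{d'x}(\cdot))\times\sqrt{n_x}\,\big[\hat\phi_{d'x}(\cdot)-\phi_{d'x}(\cdot)\big]\rightsquigarrow\mathbb W\quad\text{on } I_{dx}.
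\]
\end{enumerate}
\end{theorem}

\noindent
Parts (a) and (c) give Theorem 2 of FVX, on the whole closed support. Consistency and part (b) require no density at all.

Two points of comparison should be noted. First, FVX carry out their proof within the cell $X=x$, so their $n$ is our $n_x$. If one normalizes by the full sample size, $\Sigma_{d'x}$ must be divided by $\Pr(X=x)$. Second, FVX assume that $h$ is continuously differentiable, that $(\epsilon,\nu)$ has a density, and that $\epsilon$ has a continuous density. From these conditions they infer, before stating their theorem, that the outcome densities and hence $c_{d'x}$ are continuous. Their proof uses this continuity, and it is the only smoothness that (c) requires. We state it as a hypothesis because it does not in fact follow from those conditions, and the conclusion of (c) can fail without it.

\medskip\noindent
Example 3.1 (A jump in the complier density): Omit $X$. Let $\epsilon$ be standard normal with distribution function $\Phi$, and let $h(0,\cdot)=h(1,\cdot)=\Phi$. Given $\epsilon$, let $\nu$ be uniform on $[0,1]$ if $\epsilon\le0$ and uniform on $[0,2]$ otherwise. Let $Z$ be an independent fair coin, $m(0)=1/4$ and $m(1)=3/4$. The counterfactual mapping is the identity on $[0,1]$, and $G$ has slope $1/2$ to the left of $1/2$ and slope $1/4$ to the right. All the conditions listed by FVX hold. By (b), however, $\sqrt n\,[\hat\phi_{d'}(1/2)-1/2]$ converges in distribution to $2\min\{W,0\}+4\max\{W,0\}$ with $W\sim N(0,1)$, which is not normal.

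\medskip
We next consider the ITE density. The estimated ITEs and their kernel density estimator are
\[
\hat\Delta_i=D_i\big[Y_i-\hat\phi_{0X_i}(Y_i)\big]+(1-D_i)\big[\hat\phi_{1X_i}(Y_i)-Y_i\big],\qquad
\hat f_\Delta(\delta)=\frac1{n\lambda}\sum_{i=1}^nK\Big(\frac{\hat\Delta_i-\delta}{\lambda}\Big).
\]

\medskip\noindent
\textbf{Assumption 2}: (i) Each $C_{dx}$ has a density bounded away from zero on $I_{dx}$. (ii) $\Delta$ has a density $f_\Delta$ on $[\underline\delta,\overline\delta]$, with $P\ge1$ continuous derivatives there. (iii) $K$ is twice continuously differentiable on $\mathbb R$, vanishes outside $[-1,1]$, integrates to one, and satisfies $\int u^jK(u)du=0$ for $1\le j<P$. (iv) $\lambda\propto(\ln n/n)^{1/(2P+2)}$.

\begin{theorem}\label{dens}
Suppose Conditions (i)--(iv) and Assumptions 1 and 2 hold. Then
\[
\sup_{\delta\in[\underline\delta+\lambda,\,\overline\delta-\lambda]}|\hat f_\Delta(\delta)-f_\Delta(\delta)|=O_p\big((\ln n/n)^{\frac{P}{2P+2}}\big).
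\]
\end{theorem}

\noindent
This is Theorem 3 of FVX. We derive it from Theorem \ref{main}(a) by the integration by parts of \citet{nadaraya} and \citet{schuster}, which avoids the uniform convergence theory of kernel estimators. The rate is not the best known: \citet{mmy23} obtain the optimal one under further conditions.

\appendix
\section{Proofs}

We use Donsker's theorem in its classical form \citep[Theorem 19.3]{vdv}: if $\hat F$ is the empirical distribution function of $k$ i.i.d.\ real random variables with distribution function $F$, then $\sqrt k\,(\hat F-F)\rightsquigarrow\mathbb B\circ F$. Here $\mathbb B$ is a Brownian bridge, i.e., a zero--mean Gaussian process on $[0,1]$ with continuous paths and covariance $\min\{u,v\}-uv$.

\subsection{Proof of Lemma \ref{lem}}
\begin{proof}
By \eqref{scale} and $\sum_iw_i=0$, half the right derivative of $\hat Q(\cdot;y)$ at $u$ equals
\begin{align*}
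&\sum_i w_i\Big[\ind(Y_i\le u,D_i=d')+\ind(Y_i\le y,D_i=d)-\tfrac12\Big]\\
&\qquad=\sum_i w_i\Big[\ind(V_i\le u,D_i=d')+\ind(V_i\le s,D_i=d)\Big]
=\hat G(u)-\hat G(s)+\frac{B_n(s)}{\sqrt{n_x}}.
\end{align*}
Let $T=\sqrt{n_x}\,[G(t)-G(s)]+B_n(s)$ be the quantity to be bounded. Since $G$ is continuous, the left and right derivatives at $t$, multiplied by $\sqrt{n_x}/2$, are
\[
T+E_n(t-)-E_n(s)\qquad\text{and}\qquad T+E_n(t)-E_n(s).
\]
Because $t$ is a local minimizer, the first is nonpositive if $t>a$ and the second is nonnegative if $t<b$. If $t=a$, then $G(t)\le G(s)$ and $B_n(t)=0$. If $t=b$, then $G(t)\ge G(s)$ and $B_n(t)=0$. Hence
\[
T\le\begin{cases}E_n(s)-E_n(t-)&\text{if } t>a,\\ B_n(s)-B_n(t)&\text{if } t=a,\end{cases}
\qquad\quad
T\ge\begin{cases}E_n(s)-E_n(t)&\text{if } t<b,\\ B_n(s)-B_n(t)&\text{if } t=b.\end{cases}
\]
When $r>|t-s|$, each of these four increments is at most $\omega_n(r)$ in absolute value.
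\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Write $\phi=\phi_{d'x}$, $\hat\phi=\hat\phi_{d'x}$ and $q_z=\Pr(Z=z|X=x)$. Given the labels $(X_i,Z_i)_{i\le n}$, the cells $(x,0)$ and $(x,1)$ are independent i.i.d.\ samples. Almost surely, their sizes tend to infinity and $n_{xz}/n_x\to q_z$. By Condition (ii), $V$ has the same distribution function $F$ in both cells. Together with \eqref{complier}, this gives
\[
B_n=\sqrt{n_x}\,\big[(\hat F_{d'}-F)-(\hat F_d-F)\big],\qquad
E_n=\sqrt{n_x}\,\big[(\hat H_{d'}-H_{d'})-(\hat H_d-H_d)\big]
\]
on $[a,b]$. Here $\hat F_z$ is the empirical distribution function of $V$ in cell $(x,z)$, and $\hat H_z$ is that of the variable equal to $V$ if $D=d'$ and to $b+1$ otherwise.

The functions $F$, $H_0$ and $H_1$ are continuous on $[a,b]$. By Donsker's theorem in each cell, $B_n$ and $E_n$ therefore each converge in distribution to a process with continuous paths.\footnote{The convergence is first obtained given the labels. These take finitely many values for each $n$, and the limits do not depend on them, so it holds unconditionally by bounded convergence. Joint convergence of $B_n$ and $E_n$ is not needed.} Since $1/q_0+1/q_1=1/(q_0q_1)$, the limit of $B_n$ has the law of $(q_0q_1)^{-1/2}\,\mathbb B\circ F$. As $F\circ\phi=R_{dx}$, the continuous mapping theorem and the uniform continuity of the limiting paths give, for every $\eta>0$,
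\begin{equation}\label{donsker}
-B_n\circ\phi\rightsquigarrow\mathbb W,\qquad \|B_n\|+\omega_n(\infty)=O_p(1),\qquad
\lim_{r\downarrow0}\limsup_{n\to\infty}\Pr\big(\omega_n(r)>\eta\big)=0 .
\end{equation}

(a) Lemma \ref{lem} with $r=\infty$ yields
\[
\sqrt{n_x}\,\|G\circ\hat\phi-G\circ\phi\|\le\|B_n\|+\omega_n(\infty)=O_p(1).
\]
The inverse of $G$ on $[a,b]$ is uniformly continuous, so $\|\hat\phi-\phi\|=o_p(1)$. If the density is bounded away from zero, the inverse is Lipschitz. The error is then $O_p(n^{-1/2})$, because $n_x/n\to\Pr(X=x)>0$.

(b) For fixed $r,\eta>0$, Lemma \ref{lem} yields
\[
\Pr\Big(\big\|\sqrt{n_x}\,(G\circ\hat\phi-G\circ\phi)+B_n\circ\phi\big\|>\eta\Big)
\le\Pr\big(\|\hat\phi-\phi\|\ge r\big)+\Pr\big(\omega_n(r)>\eta\big).
\]
Let $n\to\infty$ and then $r\downarrow0$. By (a) and \eqref{donsker}, the left--hand side tends to zero. Thus
\[
\sqrt{n_x}\,(G\circ\hat\phi-G\circ\phi)=-B_n\circ\phi+o_p(1)\rightsquigarrow\mathbb W .
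\]

(c) Now $G'=c^*_{d'x}$. By the mean value theorem, the process in (c) is the process in (b) multiplied by $G'(\phi(y))/G'(\xi_y)$, for some $\xi_y$ between $\phi(y)$ and $\hat\phi(y)$. Since $G'$ is uniformly continuous and bounded away from zero on $[a,b]$, part (a) shows that this ratio tends to one in probability, uniformly in $y$. Slutsky's lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{dens}}
\begin{proof}
There are finitely many pairs $(d,x)$, so $e_n\equiv\max_i|\hat\Delta_i-\Delta_i|=O_p(n^{-1/2})$ by Theorem \ref{main}(a). Let $F_\Delta$ be the distribution function of $\Delta$, and let $\tilde F_\Delta$ and $\hat F_\Delta$ be the empirical distribution functions of the $\Delta_i$ and the $\hat\Delta_i$, respectively. We have $\tilde F_\Delta(v-e_n)\le\hat F_\Delta(v)\le\tilde F_\Delta(v+e_n)$. Hence, by Donsker's theorem,
\begin{equation}\label{cdf}
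\sup_{v\in[\underline\delta+e_n,\,\overline\delta-e_n]}|\hat F_\Delta(v)-F_\Delta(v)|
\le\|\tilde F_\Delta-F_\Delta\|+e_n\max_{[\underline\delta,\overline\delta]}f_\Delta=O_p(n^{-1/2}).
\end{equation}
For $\delta\in[\underline\delta+\lambda,\overline\delta-\lambda]$, integration by parts gives
\[
\hat f_\Delta(\delta)=\int_{-1}^1K(u)f_\Delta(\delta+\lambda u)\,du-\frac1\lambda\int_{-1}^1K'(u)\,(\hat F_\Delta-F_\Delta)(\delta+\lambda u)\,du .
\]
By Taylor's theorem, the first term is $f_\Delta(\delta)+O(\lambda^P)$ uniformly in $\delta$. In the second, \eqref{cdf} applies whenever $|u|\le1-e_n/\lambda$. The remaining values of $u$ form a set of length at most $2e_n/\lambda$. On that set $|\hat F_\Delta-F_\Delta|\le1$, and $|K'(u)|\le\|K''\|\,e_n/\lambda$ because $K'(\pm1)=0$. Therefore
\[
\sup_\delta|\hat f_\Delta(\delta)-f_\Delta(\delta)|=O_p\big(\lambda^P+n^{-1/2}\lambda^{-1}+n^{-1}\lambda^{-3}\big).
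\]
Since $n^{-1/2}=o(\lambda^{P+1})$ and $P\ge1$, the last two terms are $o(\lambda^P)$.
\end{proof}

\end{document}
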